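\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Upload Cost of Rate-One Quantum Private Information Retrieval: A Threshold at Four Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how short the queries can be in one-round quantum private information retrieval (QPIR) with classical queries and entangled servers. For $f$ files, Song and Hayashi attained rate exactly one, with zero error and perfect secrecy, by uploading $2f$ bits to two servers. Under the same requirements, we prove that the minimum upload cost is $2(f-1)$ bits for both two and three servers, over all file sizes, finite-dimensional shared states, and server operations. For large files, the cost remains $\Omega(f)$ under any fixed error probability below one, any fixed leakage, and any fixed number of extra downloaded qubits. With four servers it collapses. We construct a rate-one protocol with zero error and perfect secrecy that uploads $O(\sqrt f)$ bits, and only $2^{O((\log\log f)^2)}$ bits when a recent identity of Ball, Podolskii, and Prior is used. Finally, every such protocol with at most five servers and upload cost $U$ yields a classical binary three-query locally decodable code of length at most $2^{U+9}$.
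\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR), which originates in \cite{CGKS98}, lets a user read one of $f$ files replicated on $n$ non-communicating servers without telling any one server which file is read. A protocol pays for the queries that are uploaded and for the answers that are downloaded. For one-bit files, the sum of the two costs can be subpolynomial in $f$ \cite{Efr12,DG16}, and the recent paper \cite{BPP26} reduced it to $2^{O((\log\log f)^2)}$.

For long files, the usual figure of merit is the rate, the ratio of the file length to the download cost. Its classical optimum, the PIR capacity, was found in \cite{SJ17}. Attaining the capacity exactly requires an upload of $n(f-1)\log n$ bits. This was proved in \cite{TSC19} for decomposable codes and in \cite{SJ20} for all codes under the maximum download metric. Thus additional servers make capacity-achieving queries longer. Below the capacity, the paper \cite{FIKW22} obtained subpolynomial upload at rates that approach one as the number of servers grows.

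In Quantum PIR (QPIR) as formulated by Song and Hayashi \cite{SH}, the queries are classical, the answers are quantum, and the servers share entanglement. They proved that the capacity is $1$ and attained it with two servers and $2f$ uploaded bits. They listed this upload cost among the advantages of their protocol, and observed that further servers cannot raise the capacity. Later papers treated colluding and coded servers \cite{SH21,ASH22}, again with the download as the objective. To our knowledge, the least upload cost of rate-one QPIR has not been determined for any number of servers.

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Minimum upload cost for attaining the capacity exactly}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & PIR \cite{SJ20} & QPIR \cite{SH} & QPIR, this paper\\
\hline
$2$ & $2(f-1)$ & $\le 2f$ & $2(f-1)$\\
\hline
$3$ & $3(f-1)\log 3$ & $\le 2f$ & $2(f-1)$\\
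\hline
$\ge4$ & $n(f-1)\log n$ & $\le 2f$ & $\le 2^{O((\log\log f)^2)}$\\
\hline
\multicolumn{4}{l}{\footnotesize $\ast$ In bits, for one round, zero error, and perfect user secrecy.}
\end{tabular}
\end{table}

In this paper, we show that this cost has a threshold at four servers (see Table~\ref{tab}). Call a one-round protocol \emph{perfect} if it has rate exactly one, zero error, and perfect user secrecy.

First, with two or three servers, the upload cost of \cite{SH} can be reduced by two bits and no further among perfect protocols. Secondly, a linear lower bound survives, for large files, when the error probability, the leakage, and the number of extra downloaded qubits are bounded by constants, the first of which may be arbitrarily close to one. Thirdly, four servers admit a perfect protocol with upload cost $O(\sqrt f)$ by a self-contained construction, and $2^{O((\log\log f)^2)}$ by the same construction with an identity from \cite{BPP26}. Lastly, a perfect protocol with four or five servers yields a classical three-query Locally Decodable Code (LDC). Hence an upload cost of $2^{o((\log\log f)^2)}$ would improve on the shortest such codes known to us \cite{BPP26}.

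The converse bounds are the main contribution, and they assume no linear or stabilizer structure. They do not follow from the known bounds on query length. The two-server bounds of \cite{KdW04,WdW05} concern classical answers and deteriorate exponentially with the answer length, which is unrestricted here. Moreover, three classical servers already allow subpolynomial queries at constant rate \cite{Efr12}. Our method is to run a protocol on two databases and let each server exchange its two answers. At rate one, this operation is a local symmetry of the doubled shared state whenever the target files agree. Since symmetries form a group, they can be composed across different queries, even though the answers to these queries never exist at the same time.

Several ingredients come from earlier work. The exchange operation is that of the swap test \cite{BCWW01}. The final counting steps follow the lower bounds for two-query LDCs, in their combinatorial \cite{GKST06} and matrix forms \cite{KdW04,BRW08,AGKM23}. Our lemma on three-factor groups is related to the structure theory in \cite{NS19} and to the reduction of perfect three-player XOR strategies to abelian ones in \cite{BH23}. The four-server protocol combines the stabilizer encoding of \cite{SH21} with the classical idea of shortening answers by secret sharing (see \cite{CGKS98,FIKW22,BPP26}).

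Section~\ref{sec:model} fixes the model and states the theorems, and Section~\ref{sec:construct} gives the protocols. Sections~\ref{sec:converse}, \ref{sec:robust}, and \ref{sec:five} prove the exact converse, its robust version, and the reduction to LDCs. Section~\ref{sec:conclusion} lists what remains open.

\subsubsection*{Notations}
\textit{We write $[f]=\{1,\ldots,f\}$, and $e_k$ is the $k$-th standard basis vector. The base of $\log$ is two. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_s$. For a matrix $X$, let $|X\rangle=\sum_{i,j}X_{ij}|i\rangle|j\rangle$, so that $\langle X|X'\rangle=\Tr X^\dagger X'$ and $(V\otimes\bar V)|X\rangle=|VXV^\dagger\rangle$.}

\section{QPIR Model and Main Theorems}\label{sec:model}

\subsection{Definition of the model}

\subsubsection{Protocol}
We use the one-round model of \cite{SH}, in which all quantum systems are finite-dimensional. Each of $n\ge2$ servers stores $W=(W_1,\ldots,W_f)$, where $f\ge2$ and the files are independent and uniform on a set of size $m\ge2$. The servers share a fixed state $\rho_{\mathrm{prev}}$, which may be mixed. The user has a uniform index $K\in[f]$ and draws queries $Q=(Q_1,\ldots,Q_n)$ from finite sets $\cQ_1,\ldots,\cQ_n$, with $(K,Q)$ independent of $W$.

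Server $t$ applies to its share a quantum channel that depends on $(Q_t,W)$. It returns the output system $\cA_t$, which has a fixed dimension $d_t$. The user receives a state $\rho_{W,Q}$ on $\cA_1\otimes\cdots\otimes\cA_n$ and measures it. The measurement depends on $(K,Q)$ and has an operator $\mathsf Y_w\ge0$ for each file value $w$, with $\sum_w\mathsf Y_w\le\mathsf I$. The remaining outcome is a failure.

\subsubsection{Security}
The error probability $P_{\mathrm{err}}$ is the probability that the outcome is not $W_K$. A server learns about $K$ only through its query, so the leakage is
\[
S_{\mathrm{user}}=\max_t I(K;Q_t).
\]
Server secrecy means that the user learns nothing about the other files. Our protocols have this property, and our converse bounds do not assume it.

\subsubsection{Costs and rate}
The upload cost, the download cost, and the rate are
\[
U=\sum_t\log|\cQ_t|,\quad D=\sum_t\log d_t,\quad R=\frac{\log m}{D}.
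\]
A protocol is \emph{perfect} if $P_{\mathrm{err}}=S_{\mathrm{user}}=0$ and $R=1$. Let $U^*(n,f)$ be the least upload cost of a perfect protocol, over all file sizes. An idle server with $|\cQ_t|=d_t=1$ can be added at no cost, so $U^*(n,f)$ is non-increasing in $n$.

\subsection{Main results}

\begin{theo}\label{th:main}
For every $f\ge2$,
\[
U^*(2,f)=U^*(3,f)=2(f-1).
\]
For every $n\ge4$, we have $U^*(n,f)\le89\lceil\sqrt f\rceil$ and, as $f\to\infty$,
\[
U^*(n,f)\le2^{O((\log\log f)^2)}.
\]
The upper bounds are attained with server secrecy and with arbitrarily large files.
\end{theo}

\begin{proof}
Section~\ref{sec:construct} proves the upper bounds for $n=2$ and $n=4$, and Section~\ref{sec:converse} proves $U^*(3,f)\ge2(f-1)$. Monotonicity in $n$ gives the rest.
\end{proof}

The next theorem relaxes all three requirements of a perfect protocol.

\begin{theo}\label{th:robust}
Let $\alpha\in[0,1)$, $\gamma\ge0$, and $\kappa\ge1$. Consider a protocol with $n\le3$, $P_{\mathrm{err}}\le\alpha$, $S_{\mathrm{user}}\le\gamma$, and $D\le\log m+\log\kappa$. If
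\[
\Delta:=\frac{(1-\alpha)^3}{(\kappa+\alpha)^2}-\Bigl(\frac{\kappa^2}{m}\Bigr)^{1/3}>0,
\]
then
\[
U\ge2^{-5-8(\gamma+1)/\Delta^2}\Delta^4f-1.
\]
\end{theo}

For fixed $\alpha,\gamma,\kappa$, this gives $U=\Omega(f)$ uniformly over all $m$ above a constant. For $\kappa=1$ and $\alpha\le0.04$, it does so over all $m\ge2$.

A \emph{binary $(3,\delta,\varepsilon)$-LDC} of length $N$ \cite{KT00} encodes each $x\in\{0,1\}^f$ into $N$ bits. Given $k$ and any word within Hamming distance $\delta N$ of the codeword, its decoder reads at most three bits and outputs $x_k$ with probability at least $1/2+\varepsilon$.

\begin{theo}\label{th:ldc}
If a perfect protocol with $n\le5$ servers and $f$ files has upload cost $U$, then there is a binary $(3,2^{-20},2^{-11})$-LDC for $f$-bit messages of length at most $2^{U+9}$.
\end{theo}

\section{Construction of Protocols}\label{sec:construct}

For two servers, a parity constraint as in \cite{TSC19} suffices. The protocol of \cite[Section III-B]{SH} has rate one for every square $m$. It is correct and has server secrecy whenever $Q_1,Q_2\subset[f]$ have symmetric difference $\{K\}$. Choose $Q_1$ uniformly among the subsets of even size. Then $Q_2$ is uniform among the subsets of odd size, whatever $K$ is. Hence $U^*(2,f)\le2(f-1)$. The rest of this section treats four servers.

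\subsection{Preliminaries}

Let $p$ be an odd prime. A \emph{split} over $\F_p$ consists of finite sets $\cU,\cV$, maps $a:\cU\to\F_p^f$ and $B:\cV\to\F_p^{f\times L}$, and, for each $k\in[f]$, a random triple $(u,v,y)\in\cU\times\cV\times\F_p^L$ that always satisfies
\begin{equation}
e_k=a(u)+B(v)y.\label{eq:split}
\end{equation}
We require that neither the distribution of $u$ nor that of $v$ depends on $k$.

\begin{lemm}\label{lem:sqrt}
For $h=\lceil\sqrt f\rceil$, there is a split over $\F_3$ with $|\cU|=|\cV|=3^{2h}$ and $L=2h$.
\end{lemm}

\begin{proof}
Regard $[f]$ as a subset of $[h]^2$ and let $k=(i,j)$. Choose $v=(v_1,v_2)$ uniformly in $\F_3^h\times\F_3^h$, and put $u=(v_1+e_i,v_2+e_j)$ and $y=(e_i,u_2)$. Then $u$ is uniform and
\[
e_i\otimes e_j=u_1\otimes u_2-(y_1\otimes v_2+v_1\otimes y_2).
\]
The restriction to the coordinates in $[f]$ has the form \eqref{eq:split}.
\end{proof}

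A much smaller split follows from the next result, which we use only for the last bound of Theorem~\ref{th:main}.

\begin{prop}[{\cite[Theorem 11, Eq.~(1), and Section 1.2]{BPP26}}]\label{prop:bpp}
For every $b\ge16$, there are an odd prime $p$, finite sets $\cU,\cV$, bijections $\pi_x:\cV\to\cU$ for $x\in\{0,1\}^b$, and functions $y_1,\ldots,y_L:\cU\to\{\pm1\}$ with the following properties. Both $\log|\cU|$ and $L\log p$ are $2^{O(\log^2b)}$. For every $g:\{0,1\}^b\to\{0,1\}$, there are $\F_p$-valued functions $a_g$ and $c_{g,i}$ such that, for all $x$ and $v$,
\[
g(x)=a_g(u)+\sum_{i=1}^Lc_{g,i}(v)y_i(u),\qquad u=\pi_x(v).
\]
\end{prop}

Take $b=\max\{16,\lceil\log f\rceil\}$, regard $[f]$ as a subset of $\{0,1\}^b$, and let $g_j$ be the indicator function of $j$. Put $a(u)_j=a_{g_j}(u)$ and $B(v)_{ji}=c_{g_j,i}(v)$. A uniform $v$, together with $u=\pi_k(v)$ and $y=(y_i(u))_i$, gives a split with
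\begin{equation}
\log|\cU|+\log|\cV|+L\log p\le2^{O((\log\log f)^2)}.\label{eq:small}
\end{equation}

Next we describe the shared state. Consider the code
\[
C=\{(i,\,j,\,i+j,\,i-j):i,j\in\F_p\}
\]
and its dual $C^\perp=\{(-i-j,\,j-i,\,i,\,j):i,j\in\F_p\}$. Since $p$ is odd, any two coordinates of a uniform codeword of either code are independent and uniform. On $\mathbb C^p$, let $\mathsf X|j\rangle=|j+1\rangle$ and $\mathsf Z|j\rangle=e^{2\pi\sqrt{-1}j/p}|j\rangle$. The state
\[
|\Omega\rangle=\frac1p\sum_{c\in C}|c_1,c_2,c_3,c_4\rangle
\]
is fixed by $\bigotimes_t\mathsf X^{c_t}$ for $c\in C$ and by $\bigotimes_t\mathsf Z^{c_t}$ for $c\in C^\perp$. It is maximally entangled between the first two and the last two systems. Therefore, as in superdense coding, the states
\[
|\Omega_w\rangle=(\mathsf X^{w_1}\mathsf Z^{w_3}\otimes\mathsf X^{w_2}\mathsf Z^{w_4}\otimes\mathsf I\otimes\mathsf I)|\Omega\rangle,\quad w\in\F_p^4,
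\]
form an orthonormal basis.

\subsection{Rate-one four-server protocol}

\subsubsection{Protocol}
Fix a split over $\F_p$. The files lie in $\F_p^4$ and the servers share $|\Omega\rangle$. For $i\in[4]$, let $W^{(i)}\in\F_p^f$ be the row vector of the $i$-th symbols of the files. Assign to $i=1,2,3,4$ a code and a leading server by
\[
(C_i,\ell_i)=(C,1),\ (C,2),\ (C^\perp,1),\ (C^\perp,2).
\]
Steps 1--3 are carried out for each $i$ with independent randomness.

\begin{enumerate}[Step 1.]
\item The user draws $(u,v,y)$ from the split for the index $K$. The user then draws an $L\times4$ matrix with columns $z_1,\ldots,z_4$, uniformly subject to the conditions that all rows lie in $C_i$ and $z_{\ell_i}=-y$.
\item Server $\ell_i$ receives $u$. Every other server $t$ receives $(v,z_t)$.
\item Server $\ell_i$ computes $H^{(i)}_{\ell_i}=W^{(i)}a(u)$. Every other server $t$ computes $H^{(i)}_t=W^{(i)}B(v)z_t$.
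\item Server $t$ applies $\mathsf X^{H^{(1)}_t+H^{(2)}_t}\mathsf Z^{H^{(3)}_t+H^{(4)}_t}$ to its system and returns it.
\item The user measures in the basis $\{|\Omega_w\rangle\}$.
\end{enumerate}

\subsubsection{Security}
By \eqref{eq:split}, the leading server computes $W^{(i)}_K+W^{(i)}B(v)z_{\ell_i}$. The vector $(W^{(i)}B(v)z_t)_{t\in[4]}$ is a linear combination of the rows drawn in Step 1. Hence
\[
(H^{(i)}_1,\ldots,H^{(i)}_4)\in W^{(i)}_Ke_{\ell_i}+C_i.
\]
The codewords act trivially on $|\Omega\rangle$, and $\mathsf X,\mathsf Z$ commute up to a phase. The received state is therefore $|\Omega_{W_K}\rangle$ up to a global phase. This proves zero error and server secrecy.

For $t\ne\ell_i$, the column $z_t$ is uniform given $(K,u,v,y)$, by the pairwise independence of the coordinates of $C_i$. Thus the distributions of $u$ and of $(v,z_t)$ do not depend on $K$. The four runs are independent given $K$, so $S_{\mathrm{user}}=0$.

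\subsubsection{Costs and rate}
We have $D=4\log p=\log m$ and
\[
U=4\bigl(\log|\cU|+3\log|\cV|+3L\log p\bigr).
\]
Lemma~\ref{lem:sqrt} gives $U=56h\log3\le89h$, and \eqref{eq:small} gives $U\le2^{O((\log\log f)^2)}$. A file made of several blocks in $\F_p^4$ is retrieved with the same queries and one copy of $|\Omega\rangle$ per block. This proves the upper bounds of Theorem~\ref{th:main}.

\section{Converse}\label{sec:converse}

In all converse proofs, we discard queries of probability zero and number the servers so that $d_1\ge\cdots\ge d_n$. Let $\mu_t$ be the distribution of $Q_t$, and let $\cE_k$ be the support of $Q$ given $K=k$.

We also replace the channels by unitaries. All channels of server $t$ have Stinespring isometries into one space $\cA_t\otimes\cB_t$. After a fixed embedding of the share into this space, these isometries extend to unitaries. We may therefore assume that the servers share a fixed state $\rho$ on $\bigotimes_t(\cA_t\otimes\cB_t)$, and that server $t$ applies a unitary $V_t(q_t,W)$ and keeps $\cB_t$. A set of servers written as a subscript of a state denotes the reduced state on the systems of those servers.

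\subsection{Separation by local symmetries}

\begin{lemm}\label{lem:pure}
Consider a perfect protocol with $n=2r-1$ servers, and let $T=[r]$. For every $k$ and $q\in\cE_k$, there is an orthonormal basis $\{|\phi^w\rangle\}$, depending only on $(k,q)$, such that $\rho_{W,q}=|\phi^{W_k}\rangle\langle\phi^{W_k}|$ for all $W$. The reduced states $\phi^w_T$ are not all equal.
\end{lemm}

\begin{proof}
Zero error means that $\rho_{W,q}$ is supported in the eigenspace of $\mathsf Y_{W_k}$ for the eigenvalue one. These $m$ eigenspaces are nonzero, and they are orthogonal because $\sum_w\mathsf Y_w\le\mathsf I$. The whole space has dimension $m$, so each of them is a line. This gives the basis.

Let $d'=d_{r+1}\cdots d_n$. Each $\phi^w_T$ has rank at most $d'$. If all of them were equal, the basis would lie in a space of dimension at most $d'^2$. However, $d_1\ge2$ and $d_2\cdots d_r\ge d'$, so $m\ge2d'^2$.
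\end{proof}

\begin{prop}\label{prop:sep}
Consider a perfect protocol with $n=2r-1$ servers, and let $k\in[f]$ and $q^*\in\cE_k$. There are groups $\Gamma_1,\ldots,\Gamma_r$, a subgroup $G$ of $\Gamma_1\times\cdots\times\Gamma_r$, and maps $s_t:\cQ_t\to\Gamma_t$ such that $s(q):=(s_1(q_1),\ldots,s_r(q_r))$ satisfies
\[
s(q^*)\notin G,\qquad s(q)\in G\ \text{ for all }q\in\textstyle\bigcup_{j\ne k}\cE_j.
\]
\end{prop}

\begin{proof}
Let $\Gamma_t$ be the unitary group of two copies of $\cA_t\otimes\cB_t$. Let $G$ consist of the tuples $(g_1,\ldots,g_r)$ for which $g_1\otimes\cdots\otimes g_r$ commutes with $\rho_T\otimes\rho_T$. This is a subgroup.

By Lemma~\ref{lem:pure}, the basis for $(k,q^*)$ contains two vectors with $\phi^w_T\ne\phi^{w'}_T$. Fix databases $W,W'$ with $W_k=w$, $W'_k=w'$, and $W_j=W'_j$ for $j\ne k$. Let $F_t$ exchange the two copies of $\cA_t$ and act trivially on the two copies of $\cB_t$. Define
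\begin{equation}
s_t(q_t)=\tilde V_t^\dagger F_t\tilde V_t,\quad\tilde V_t=V_t(q_t,W)\otimes V_t(q_t,W').\label{eq:swap}
\end{equation}

Take any $j\in[f]$ and $q\in\cE_j$, and now let $\phi$ denote the basis for $(j,q)$. The state of the answers is pure, so it is in a product with the state of the retained systems. After the servers outside $T$ are traced out, this shows that conjugation by $\bigotimes_{t\in T}\tilde V_t$ takes $\rho_T\otimes\rho_T$ to
\[
(\phi^{W_j}_T\otimes\chi)\otimes(\phi^{W'_j}_T\otimes\chi')
\]
for some states $\chi,\chi'$ on $\bigotimes_{t\in T}\cB_t$. Conjugation by $\bigotimes_{t\in T}F_t$ interchanges the two factors $\phi_T$ and leaves $\chi,\chi'$ in place. Hence
\[
s(q)\in G\iff\phi^{W_j}_T=\phi^{W'_j}_T.
\]
The right-hand side holds for $j\ne k$ and fails for $(j,q)=(k,q^*)$.
\end{proof}

\subsection{Two and three servers}

View a subgroup $G$ of $\Gamma_1\times\Gamma_2$ as the edge set of a bipartite graph. Along a path $a_0,b_0,a_1,b_1,\ldots,a_l,b_l$ with $a_i\in\Gamma_1$ and $b_i\in\Gamma_2$, we have
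\begin{equation}
(a_0,b_0)\prod_{i=1}^l\bigl[(a_i,b_{i-1})^{-1}(a_i,b_i)\bigr]=(a_0,b_l).\label{eq:path}
\end{equation}
Thus the two ends of the path also form an element of $G$.

Now take a perfect three-server protocol, so that $r=2$. On the disjoint union of $\cQ_1$ and $\cQ_2$, draw an edge of color $k$ between $q_1$ and $q_2$ for every $q\in\cE_k$. This graph has two properties.
\begin{enumerate}[(i)]
\item Every vertex meets every color, because $Q_t$ is independent of $K$.
\item No path that avoids color $k$ joins the ends of an edge of color $k$. Otherwise, the maps of Proposition~\ref{prop:sep} would send the path to a walk in $G$, and \eqref{eq:path} would give $s(q^*)\in G$.
\end{enumerate}

Keep all vertices and only the edges of colors $1,\ldots,j$. We claim that every connected component has at least $2^{j-1}$ vertices on each side. For $j=1$, this follows from (i). For $j>1$, a component contains an edge of color $j$ by (i). By (ii), its ends lie in two different components for the colors $1,\ldots,j-1$, so the bound doubles. The case $j=f$ gives $|\cQ_1|,|\cQ_2|\ge2^{f-1}$, and hence $U^*(3,f)\ge2(f-1)$.

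\section{Converse with Error, Leakage, and Extra Download}\label{sec:robust}

In this section, we prove Theorem~\ref{th:robust}. We may assume $n=3$. The exchange operation is no longer an exact symmetry, so we work with its expectation value. The first step removes the third server.

\subsection{Reduction to two servers}

Consider the following auxiliary experiment. Servers $1$ and $2$ share the purification $|\sqrt{\rho_{12}}\rangle$, and server $t$ holds both $\cA_t\otimes\cB_t$ and its purifying copy $\bar\cA_t\otimes\bar\cB_t$. It applies $V_t(q_t,W)\otimes\overline{V_t(q_t,W)}$ and outputs $\cA_t\otimes\bar\cA_t$. Let $\omega=\omega(q_1,q_2,W)$ be the joint output state.

\begin{lemm}\label{lem:overlap}
For all $q$, $W$, and unit vectors $|\phi\rangle\in\cA_1\otimes\cA_2\otimes\cA_3$,
\[
\langle\sqrt{\phi_{12}}|\,\omega\,|\sqrt{\phi_{12}}\rangle\ge\langle\phi|\rho_{W,q}|\phi\rangle^2.
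\]
\end{lemm}

\begin{proof}
Let $\sigma$ be the state of all systems $\cA_t,\cB_t$ after the unitaries of the original protocol. Then $\omega$ is a reduced state of $|\sqrt{\sigma_{12}}\rangle$. Put $P=\langle\phi|\rho_{W,q}|\phi\rangle$. A purification of $\sigma$ has squared overlap $P$ with $|\phi\rangle\otimes|\chi\rangle$ for a suitable unit vector $|\chi\rangle$. Let $\eta=\phi_{12}\otimes\chi_{12}$, where $\chi_{12}$ is the reduced state on $\cB_1\otimes\cB_2$. Monotonicity of the fidelity and H\"older's inequality give
\begin{align*}
P\le\|\sqrt{\sigma_{12}}\sqrt\eta\|_1^2
&\le\|\sigma_{12}^{1/4}\|_4^2\,\|\sigma_{12}^{1/4}\eta^{1/4}\|_2^2\,\|\eta^{1/4}\|_4^2\\
&=\langle\sqrt\eta|\sqrt{\sigma_{12}}\rangle.
\end{align*}
Since $|\sqrt\eta\rangle=|\sqrt{\phi_{12}}\rangle\otimes|\sqrt{\chi_{12}}\rangle$ is a product of unit vectors, the left-hand side of the lemma is at least $\langle\sqrt\eta|\sqrt{\sigma_{12}}\rangle^2\ge P^2$.
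\end{proof}

For fixed $(q_1,q_2)$, we measure the dependence of $\omega$ on the $k$-th file by
\[
\nu(k,q_1,q_2)=\E\,\bigl\|\E[\omega|W_k]-\E[\omega]\bigr\|_2^2\in[0,1],
\]
where the expectations are over $W$.

\begin{lemm}\label{lem:var}
Under the assumptions of Theorem~\ref{th:robust}, $\E\,\nu(K,Q_1,Q_2)\ge\Delta^2$.
\end{lemm}

\begin{proof}
Fix $k$ and $q\in\cE_k$. From spectral decompositions $\mathsf Y_w=\sum_i\lambda_{wi}|\phi^{wi}\rangle\langle\phi^{wi}|$, define
\[
\mathsf T_w=\sum_i\lambda_{wi}\Bigl|\sqrt{\phi^{wi}_{12}}\Bigr\rangle\Bigl\langle\sqrt{\phi^{wi}_{12}}\Bigr|.
\]
Each $\phi^{wi}_{12}$ has rank at most $d_3$, and $\sum_{w,i}\lambda_{wi}\phi^{wi}_{12}\le d_3\mathsf I$. For every matrix $X$, the Cauchy--Schwarz inequality therefore gives
\[
\sum_w\langle X|\mathsf T_w|X\rangle\le d_3\sum_{w,i}\lambda_{wi}\Tr X^\dagger\phi^{wi}_{12}X\le d_3^2\|X\|_2^2.
\]
Since $d_3^3\le\kappa m$, we obtain
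\begin{equation}
\frac1m\sum_w\mathsf T_w\le(\kappa^2/m)^{1/3}\,\mathsf I.\label{eq:spread}
\end{equation}

Let $\omega_w=\E[\omega|W_k=w]$, and let $P_w$ be the success probability given $(k,q)$ and $W_k=w$. Put $\theta_w=\Tr\mathsf Y_w+1-P_w$. As $P_w\le\min\{1,\Tr\mathsf Y_w\}$, we have $\theta_w\ge\max\{1,\Tr\mathsf Y_w\}$. Lemma~\ref{lem:overlap} and the Cauchy--Schwarz inequality give $\Tr\mathsf T_w\omega\ge(\Tr\mathsf Y_w\rho_{W,q})^2/\theta_w$. Averaging over the other files yields $\Tr\mathsf T_w\omega_w\ge P_w^2/\theta_w$. Since $\|\mathsf T_w\|_2\le\Tr\mathsf T_w\le\theta_w$,
\begin{equation}
\|\omega_w-\E[\omega]\|_2\ge\frac{P_w^2}{\theta_w^2}-\Tr\mathsf T_w\E[\omega].\label{eq:gap}
\end{equation}

Now average over $(K,Q)$ and a uniform $w$. We have $\E P_w\ge1-\alpha$ and $\E\theta_w\le\kappa+\alpha$. H\"older's inequality gives
\[
1-\alpha\le\E P_w^{2/3}\le\bigl(\E[P_w^2/\theta_w^2]\bigr)^{1/3}(\kappa+\alpha)^{2/3}.
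\]
Together with \eqref{eq:spread}, this shows that the left-hand side of \eqref{eq:gap} has mean at least $\Delta$. Its square has mean at least $\Delta^2$.
\end{proof}

\subsection{Bound on the upload cost}

We use the following inequality \cite[Theorem 4.1.1]{Tropp15}. If $J_1,\ldots,J_f$ are $N_1\times N_2$ matrices of norm at most $c$ and $x_1,\ldots,x_f$ are independent uniform signs, then
\begin{equation}
\E\Bigl\|\sum_kx_kJ_k\Bigr\|\le c\sqrt{2f\ln(N_1+N_2)}.\label{eq:tropp}
\end{equation}

First, we discard the queries that leak too much. Put
\[
\iota_t(k,q_t)=\log\frac{\Pr[Q_t=q_t|K=k]}{\mu_t(q_t)},\quad\lambda=\frac{4(\gamma+1)}{\Delta^2}.
\]
The variable $\iota_t(K,Q_t)$ has mean at most $\gamma$. Its negative part is at most $2^{-\iota_t}$, which has mean at most one. Its positive part therefore has mean at most $\gamma+1$. Let $\pi_k(q_1,q_2)$ equal $\Pr[Q_1=q_1,Q_2=q_2|K=k]$ if $\iota_1,\iota_2\le\lambda$, and zero otherwise. By Markov's inequality, the discarded event has probability at most $\Delta^2/2$. Lemma~\ref{lem:var} then gives
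\begin{equation}
\sum_{k,q_1,q_2}\pi_k(q_1,q_2)\nu(k,q_1,q_2)\ge f\Delta^2/2.\label{eq:good}
\end{equation}
Define the matrices
\[
J_k(q_1,q_2)=\frac{\pi_k(q_1,q_2)}{\sqrt{\mu_1(q_1)\mu_2(q_2)}}.
\]
The marginals of $\pi_k$ are at most $2^\lambda\mu_1$ and $2^\lambda\mu_2$, so $\|J_k\|\le2^\lambda$ by the Cauchy--Schwarz inequality.

Next, draw independent uniform signs $x_1,\ldots,x_f$ and a uniform $W$. Let $W'_j=W_j$ if $x_j=1$, and draw $W'_j$ afresh otherwise. Write $\omega'=\omega(q_1,q_2,W')$. Let $|\Psi\rangle$ be two copies of $|\sqrt{\rho_{12}}\rangle$, and define the Hermitian unitaries $s_t(q_t)$ as in \eqref{eq:swap}, with the unitaries and output systems of the auxiliary experiment. The swap test identity gives
\[
\Tr\omega\omega'=\langle\Psi|s_1(q_1)\otimes s_2(q_2)|\Psi\rangle.
\]
For $t=1,2$, the vector $\sum_{q_t}\sqrt{\mu_t(q_t)}\,|q_t\rangle\otimes s_t(q_t)|\Psi\rangle$ has norm one. Evaluating $(\sum_kx_kJ_k)\otimes\mathsf I$ between these two vectors, we obtain
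\begin{equation}
\sum_{k,q_1,q_2}\pi_k(q_1,q_2)\,x_k\Tr\omega\omega'\le\Bigl\|\sum_kx_kJ_k\Bigr\|.\label{eq:norm}
\end{equation}

It remains to bound the mean of the left-hand side. Fix $(q_1,q_2)$. For $S\subset[f]$, let $W_S=(W_j)_{j\in S}$ and $g(S)=\E\|\E[\omega|W_S]\|_2^2$. Given the signs, the mean of $\Tr\omega\omega'$ is $g(\{j:x_j=1\})$. For $k\notin S$,
\begin{align*}
g(S\cup\{k\})-g(S)&=\E\bigl\|\E[\omega|W_{S\cup\{k\}}]-\E[\omega|W_S]\bigr\|_2^2\\
&\ge\nu(k,q_1,q_2),
\end{align*}
by orthogonality and by Jensen's inequality conditioned on $W_k$. Hence $\E[x_k\Tr\omega\omega']\ge\nu(k,q_1,q_2)/2$. Combining this with \eqref{eq:tropp}--\eqref{eq:norm} gives
\[
f\Delta^2/4\le2^\lambda\sqrt{2f\ln(|\cQ_1|+|\cQ_2|)}.
\]
Since $U\ge\ln(|\cQ_1|+|\cQ_2|)-1$, we conclude that $U\ge2^{-5-2\lambda}\Delta^4f-1$. This is Theorem~\ref{th:robust}.

\section{Converse for Four and Five Servers}\label{sec:five}

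In this section, we prove Theorem~\ref{th:ldc}. We may assume $n=5$, so that Proposition~\ref{prop:sep} applies with $r=3$. Its groups need not be abelian, but with three factors, membership in a subgroup can always be tested additively.

For a triple $x=(x_1,x_2,x_3)$ from three sets, let $[x]$ be the formal sum $x_1+x_2+x_3$ in the free abelian group on the disjoint union of the sets. The following lemma is proved in the Appendix.

\begin{lemm}\label{lem:group}
Let $G$ be a subgroup of $\Gamma_1\times\Gamma_2\times\Gamma_3$, and let $x$ be an element of this product. If $[x]$ is an integer combination of the elements $[g]$ with $g\in G$, then $x\in G$.
\end{lemm}

Let $\cQ$ be the disjoint union of $\cQ_1,\cQ_2,\cQ_3$, and write $[q]=[(q_1,q_2,q_3)]\in\Z^{\cQ}$. Let $\Lambda_k$ be the subgroup generated by the $[q]$ with $q\in\cE_j$, $j\ne k$. Then
\begin{equation}
[q]\notin\Lambda_k\quad\text{for every }q\in\cE_k.\label{eq:lattice}
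\end{equation}
Indeed, the maps $s_t$ of Proposition~\ref{prop:sep} preserve integer relations, so a violation would contradict Lemma~\ref{lem:group}.

Draw a homomorphism $\vartheta:\Z^{\cQ}/\Lambda_k\to\mathbb R/\Z$ from the Haar measure of the dual group. By \eqref{eq:lattice} and the orthogonality of characters, $\cos2\pi\vartheta([q])$ has mean zero for each $q\in\cE_k$. We can thus fix $\vartheta_k$ with
\[
\E[\cos2\pi\vartheta_k([Q])\mid K=k]\le0.
\]
Call $q\in\cE_k$ \emph{useful} if $\vartheta_k([q])$ has distance at least $1/6$ from zero. The cosine exceeds $1/2$ on the other tuples, so $Q$ is useful with probability at least $1/3$ given $K=k$.

For a message $x\in\{0,1\}^f$ and $v\in\cQ$, let $c_x(v)\in\Z/32\Z$ be a nearest integer to $32\sum_jx_j\vartheta_j(v)$. If $q\in\cE_k$, then $\vartheta_j([q])=0$ for all $j\ne k$. Hence $c_x(q_1)+c_x(q_2)+c_x(q_3)$ is within $3/2$ of $32x_k\vartheta_k([q])$ modulo $32$. For useful $q$, this sum lies in $\{-1,0,1\}$ exactly when $x_k=0$. Write each symbol with five bits, and let $\psi:\{0,1\}^{15}\to\{\pm1\}$ be this test, so that it returns $(-1)^{x_k}$. By Parseval's identity, its Fourier coefficients satisfy $\sum_S|\hat\psi(S)|\le2^{15/2}<256$.

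The passage to a binary LDC is standard \cite{KT00,GKST06}. For each $t\le3$ and $v\in\cQ_t$, the codeword lists all $32$ parities of the bits of $c_x(v)$, and repeats this list $\lceil|\cQ|\mu_t(v)\rceil$ times. Its length is at most $128|\cQ|\le2^{U+9}$.

To decode $x_k$, draw $q$ from the query distribution for $K=k$. If $q$ is useful, select $S=(S_1,S_2,S_3)$ with probability $|\hat\psi(S)|/256$. For $t=1,2,3$, read the parity $S_t$ of $c_x(q_t)$ from a uniformly chosen copy. The guess for $(-1)^{x_k}$ is the product of the three parities, read as signs, and the sign of $\hat\psi(S)$. If $q$ is not useful or no $S$ is selected, the guess is a fair coin.

On a codeword, this decoder succeeds with probability at least $1/2+1/1536$. By user secrecy, it reads each position with probability at most $1/|\cQ|$. Corrupting a fraction $2^{-20}$ of the positions therefore costs at most $2^{-13}$. Since $1/1536-2^{-13}>2^{-11}$, Theorem~\ref{th:ldc} follows.

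\section{Conclusion}\label{sec:conclusion}

Among perfect one-round protocols, that of Song and Hayashi is within two bits of the optimal upload cost for two and three servers, whereas a fourth server reduces the cost to $2^{O((\log\log f)^2)}$. The exact order for four servers is open. Theorem~\ref{th:ldc} and the near-cubic bound for three-query LDCs \cite{AGKM23} give $U^*(4,f)\ge(3-o(1))\log f$.

Two limits of our converse bounds should be noted. The constant in Theorem~\ref{th:robust} tends to zero as the extra download $D-\log m$ grows. Thus we have not determined the upload cost of protocols whose rate tends to one with an unbounded number of extra qubits. In addition, our arguments do not cover the multi-round model of \cite{SH}, where later queries can depend on earlier answers.

\appendix[Proof of Lemma~\ref{lem:group}]

First, we show that $(x_1,x_2)$ lies in the projection $G_{12}$ of $G$ to $\Gamma_1\times\Gamma_2$. In the bipartite graph with edge set $G_{12}$, consider the component of $x_1$. Give weight $1$ to its vertices in $\Gamma_1$, weight $-1$ to its vertices in $\Gamma_2$, and weight $0$ to all other elements of the three groups. Every $[g]$ with $g\in G$ has total weight zero, and hence so does $[x]$. Thus $x_2$ lies in the component of $x_1$, and \eqref{eq:path} gives $(x_1,x_2)\in G_{12}$. The same holds for the other two pairs.

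Next, we simplify $G$ and $x$. Replace each $\Gamma_t$ by the projection of $G$, which contains $x_t$. Let $M_1=\{a:(a,1,1)\in G\}$, and define $M_2,M_3$ similarly. Then $M_t$ is normal in $\Gamma_t$, and $G$ contains $M_1\times M_2\times M_3$. Passing to the quotients $\Gamma_t/M_t$ preserves the hypothesis and does not affect whether $x\in G$. After this step, an element of $G$ with two trivial coordinates is trivial. Multiplying $x$ by an element of $G$ also preserves the hypothesis. By the first paragraph, we may therefore assume $x=(z,1,1)$, and it suffices to prove $z=1$.

The normal subgroups $N_t=\{g\in G:g_t=1\}$ have pairwise trivial intersections, so they commute with each other. Hence multiplication is a homomorphism $N_1\times N_2\times N_3\to G$. Let $H$ be its image and $A$ its kernel. For $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in A$, each $\zeta_t$ is the inverse of the product of the other two components, so it commutes with $N_t$. Thus $A$ is abelian, and we write it additively. The map $\zeta\mapsto\zeta_t$ is injective, because the other two subgroups intersect trivially. By choosing coset representatives, we obtain maps $c_t:N_t\to A$ with
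\[
c_t(a\zeta_t)=c_t(a)+\zeta\qquad(a\in N_t,\ \zeta\in A).
\]

Fix a representative of each left coset of $H$ in $G$, taking $1$ for $H$ itself. Write $g\in G$ as $g=g_0a_1a_2a_3$, where $g_0$ is the representative and $a_t\in N_t$. Define
\begin{align*}
h_1(g)&=c_2(a_2)-c_3(a_3),\\
h_2(g)&=c_3(a_3)-c_1(a_1),\\
h_3(g)&=c_1(a_1)-c_2(a_2).
\end{align*}
Another choice of $(a_1,a_2,a_3)$ adds the same $\zeta$ to every $c_t(a_t)$, so these values are well defined. Their sum is zero. Moreover, $h_t$ is invariant under right multiplication by $N_t$, so it is a function of the coordinate $g_t\in\Gamma_t$ alone. Regarding $h_t$ as such a function, the hypothesis on $[x]$ gives
\[
h_1(z)+h_2(1)+h_3(1)=0,\quad\text{that is,}\quad h_1(z)=h_1(1).
\]

By the first paragraph, there are $b_2\in N_2$ and $b_3\in N_3$ whose first coordinates are $z$. Then $\zeta=(b_3b_2^{-1},b_2,b_3^{-1})$ lies in $A$. Computing $h_1(z)$ from the element $b_2=\zeta_2$ gives
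\[
h_1(z)=c_2(\zeta_2)-c_3(1)=h_1(1)+\zeta.
\]
Hence $\zeta$ is the identity of $A$. Therefore $b_2=1$ and $z=1$. \hfill$\square$

\end{document}
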